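# A SHORT PROOF OF BOOTSTRAP VALIDITY FOR THE LARGE-SCALE PARTIALLY FUNCTIONAL LINEAR MODEL WITH HETEROGENEOUS ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue and Yao (2024) showed that a multiplier bootstrap calibrates their pseudo score confidence region, uniformly in the level, in a linear model with exponentially many functional and scalar predictors and heterogeneous errors. We give a short proof of this theorem whose deepest outside ingredient is the scalar Bernstein inequality. One algebraic identity for the logistic function yields both the Gaussian approximation and the Gaussian comparison. The nonconvex estimator and the auxiliary lasso are each handled by one first-order inequality. Several of the original conditions are not needed, and the permitted sparsity of the auxiliary regressions rises from about $n^{1/2}$ to about $n$, up to powers of the log-dimension.

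*Key words and phrases:* High dimensions, Lindeberg replacement, multiplier bootstrap, nonconvex penalty.

## 1. Introduction

A functional linear model explains a scalar response through the integral of a random curve against an unknown function (Ramsay and Dalzell (1991); Hall and Horowitz (2007)). Kong et al. (2016) added many scalar covariates, and Xue and Yao (2021) allowed many curves. Xue and Yao (2024), hereafter XY, combined the two in the model

$$Y_i=\sum_{j=1}^{p_n}\int_T X_{ij}(t)\beta_j(t)\,dt+\sum_{l=1}^{d_n}Z_{il}\gamma_l+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Only the first $q_n$ functions $\beta_j$ and the first $r_n$ coefficients $\gamma_l$ are nonzero, and the errors may have different distributions. The main result of XY, their Theorem 2, justifies a bootstrap confidence region for any subset of the parameters. Xue and Zhang (2026) study a related generalized model.

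Our contribution is a short, self-contained proof of that theorem. The established route to such results (e.g., Zhang and Cheng (2017); Dezeure, Bühlmann and Zhang (2017)) has three parts, and we simplify each.

The first part is distributional. It normally rests on a high-dimensional central limit theorem and a separate Gaussian comparison theorem, proved by interpolation and estimates for the derivatives of a smoothed maximum (Chernozhukov, Chetverikov and Kato (2013, 2015)). The simple version in the 2013 paper involves the third moment of the largest coordinate, which is too costly under the conditions of XY. We replace both theorems by Lemma 3. Its proof uses the factorization $1+W^3=(1+W)(1-W+W^2)$ and needs no multivariate derivatives or truncation.

The second part concerns the auxiliary lasso regressions, whose coefficients are normally controlled through restricted eigenvalues. The statistic depends only on their residuals, and a direct bound on these suffices.

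The third part concerns the nonconvex estimator, which is normally analyzed through restricted strong convexity and a cone condition. Here the $\ell_1$ constraint lets us treat the fluctuation of the Gram matrix as noise. One inequality then gives both estimation rates.

Several ingredients are borrowed.

- Lindeberg replacement was applied to smoothed maxima by Chatterjee (2005).
- Our logistic test function goes back to McFadden (1989). Chernozhukov et al. (2026) and Jirak, Peer and Wu (2026) use it, with much longer arguments, to obtain sharp rates, which we do not seek.
- Lemma 2 is the "slow rate" of the lasso, used for debiasing by van de Geer (2019).
- Lemma 4 is a known anti-concentration bound. We prove it with the monotonicity idea of Chernozhukov, Chetverikov and Kato (2015).
- Testing a local minimum in the direction of the true parameter follows Loh and Wainwright (2015).

The comparison above is with the established route. We have not examined the online supplement containing the proofs of XY, and we use nothing from it.

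Section 2 describes the estimator and states its rates. Section 3 describes the confidence region and states the main theorem. Appendices A and B list the conditions on the model and the penalty. Appendix C proves four lemmas, and Appendix D proves the theorems.

## 2. Estimation by Group-Regularized Least Squares

Fix an orthonormal basis $\{\phi_k\}$ of $L^2(T)$ and a truncation size $s_n$. Put $\theta_{ijk}=\int_TX_{ij}\phi_k$, $\eta_{jk}=\int_T\beta_j\phi_k$ and $\omega_{jk}=E\theta_{ijk}^2>0$. The terms with $k\le s_n$ form the $n\times p_ns_n$ matrix $\Theta$, the vector $\eta$ and the diagonal matrix $\Lambda$, respectively. Write

$$N=p_ns_n+d_n,\qquad L=\log(nN),\qquad \tau=(L/n)^{1/2},\qquad m=q_n+r_n.$$

For $x,y\in\mathbb R^n$, let $\langle x,y\rangle_n=x^\top y/n$ and $\|x\|_n^2=\langle x,x\rangle_n$.

We work with the standardized design $G=(\Theta\Lambda^{-1/2},Z)$ and the coefficient $b=(\Lambda^{1/2}\eta,\gamma)\in\mathbb R^N$. Model (1.1) becomes

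$$Y=Gb+\epsilon+R,\qquad R_i=\sum_{j\le q_n}\sum_{k>s_n}\theta_{ijk}\eta_{jk}. \tag{2.1}$$

A single subscript on $G$ selects columns. The columns fall into groups $g$: one of size $s_n$ for each curve and one of size one for each scalar covariate. In these coordinates, criterion (2.3) of XY is

$$Q_n(v)=\tfrac12\|Y-Gv\|_n^2+\sum_g\rho_{\lambda_n}\big(n^{-1/18}\|G_gv_g\|_n\big).$$

It is minimized over the convex set $\mathcal B=\{v:\|\mathrm{diag}(\Lambda^{-1/2},I)v\|_1\le B_n\}$, which is assumed to contain $b$. The following is Theorem 1 of XY. We reprove it because the main theorem depends on it.

**Theorem 1.** *Under conditions* (A1)–(A4) *and* (B1)–(B5)*, with probability tending to one, every local minimizer $\hat b$ of $Q_n$ on $\mathcal B$ satisfies*

$$\|\hat b-b\|_2\le C\lambda_n m^{1/2}n^{-1/18},\qquad \|\hat b-b\|_1\le C\lambda_ns_n^{1/2}m\,n^{-1/18}.$$

## 3. Inference on a General Hypothesis

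Let $\mathcal H_n$ and $\mathcal K_n$ index the curves and the scalar covariates of interest. Their sizes are unrestricted. Let $\mathcal I\ne\emptyset$ be the corresponding set of columns, and put $F=G_{\mathcal I^c}$. Terms involving $F$ are zero if $\mathcal I^c$ is empty.

For $j\in\mathcal I$, the population regression of $G_j$ on $F$ has coefficient and residual

$$w_j=\{E(F^\top F)\}^{-1}E(F^\top G_j),\qquad u_j=G_j-Fw_j.$$

Let $\rho_n=\max_j\|w_j\|_0$. Set $D_k=\|G_k\|_n$ for a functional column and $D_k=1$ for a scalar one. The lasso (3.5) of XY and its residual are

$$\hat w_j\in\operatorname*{argmin}_v\Big\{\tfrac12\|G_j/D_j-Fv\|_n^2+\lambda_n^*\sum_{k\notin\mathcal I}D_k|v_k|\Big\},\qquad \hat u_j=G_j/D_j-F\hat w_j. \tag{3.1}$$

The residual is unique by strict convexity of the squared norm, so it depends only on the predictors.

Let $\hat b$ be any measurable choice of local minimizer, and put $\hat\epsilon=Y-G\hat b$. The score statistic $\hat T=\hat T(\beta_{\mathcal H_n},\gamma_{\mathcal K_n})$ and its bootstrap version $\hat T_e$ have coordinates

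$$\hat T_j=-n^{1/2}\langle\hat u_j,\,Y-G_{\mathcal I}b_{\mathcal I}-F\hat b_{\mathcal I^c}\rangle_n,\qquad \hat T_{e,j}=-n^{-1/2}\sum_{i=1}^ne_i\hat u_{ij}\hat\epsilon_i,\qquad j\in\mathcal I.$$

The $e_i$ are independent standard normal variables, independent of the data, and $P_e$ denotes probability given the data. The critical value is

$$c_B(\alpha)=\inf\{t:P_e(\|\hat T_e\|_\infty\le t)\ge1-\alpha\}.$$

**Theorem 2.** *Under conditions* (A1)–(A4) *and* (B1)–(B5)*, at the true parameter,*

$$\sup_{t\ge0}\big|P(\|\hat T\|_\infty\le t)-P_e(\|\hat T_e\|_\infty\le t)\big|\to0\quad\text{in probability},$$

*and*

$$\sup_{\alpha\in(0,1)}\big|P\{\|\hat T\|_\infty\le c_B(\alpha)\}-(1-\alpha)\big|\to0.$$

Thus the parameter values with $\|\hat T\|_\infty\le c_B(\alpha)$ form an asymptotically exact confidence region. The estimator, statistic and conclusions are those of Theorem 2 of XY.

## Appendix

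## A. Conditions on the Model

The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences.

We first spell out the conventions that XY leave implicit. The predictors of different subjects are independent and have common second moments. The errors are independent of the predictors. Finally, $m\ge1$ and $B_n\ge c$; see Remark 2. The labels below follow XY.

**Condition A1.**

- (A1.1) Every entry $\xi$ of $\epsilon$, of $G$ and of the vectors $Fw_j$ is centered and satisfies $Ee^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t$, with a constant $\sigma$.
- (A1.2) The $\epsilon_i$ are independent, and $\bar\sigma^2=n^{-1}\sum_iE\epsilon_i^2\ge c$.

**Condition A2.**

- (A2.1) $\sum_k\omega_{jk}\le C$ for all $j$.
- (A2.2) $\sum_k\eta_{jk}^2k^{2\delta}\le C$ for all $j\le q_n$, with a constant $\delta>0$.
- (A2.4) The eigenvalues of $\Sigma=E(G^\top G/n)$ lie in $[c,C]$.

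**Condition A3.**

- (A3.1) $L^9/n\to0$.
- (A3.3) $nq_n^2L^2s_n^{-2\delta}\to0$.

**Condition A4.**

- (A4.1) $\lambda_n^2n^{-1/9}s_nm^2L^4\to0$.
- (A4.2) $s_nB_n^2n^{-7/9}=o(\lambda_n^2)$.
- (A4.3) $K_1\tau\le\lambda_n^*\le K_2\tau$, for sufficiently large constants $K_2>K_1$.
- (A4.4′) $\rho_nL^7/n\to0$.

**Remark 1.** We have dropped (A2.3), (A3.2) and one half of (A4.2) from the list in XY. Their (A4.4) requires both $\rho_n^2L^5/n\to0$ and $\rho_n^2m^2L/n\to0$. The first of these already implies (A4.4′), because $(\rho_nL^7/n)^2=(\rho_n^2L^5/n)(L^9/n)$.

**Remark 2.** XY divide by $q_n$ in their conditions, which presupposes $m\ge1$. The bound $B_n\ge c$ follows from $b\in\mathcal B$ as soon as one nonzero entry of $(\eta,\gamma)$ is fixed. It also holds for their recommended choice $B_n\asymp m$.

Some lower bound on $B_n$ must be understood in XY, since otherwise their Theorem 1 fails. To see this, take $p_n=d_n=1$, with independent Gaussian scores and standard Gaussian covariate and errors. Let $\beta_1=\phi_1/n$, $\gamma_1=\pm1/n$, $B_n=2/n$, $s_n\asymp n^{1/9}$, $\delta=13$ and $\lambda_n=n^{-5/4}$. All their displayed conditions hold, and Theorem 1 would identify the sign of $\gamma_1$. This is impossible, because the two laws of the data have Kullback–Leibler divergence $2/n$.

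## B. Conditions on the Regularizer

The penalty satisfies the conditions of Loh and Wainwright (2015), with constants $L_0,\mu>0$.

- (B1) $\rho_\lambda$ is even and $\rho_\lambda(0)=0$.
- (B2) $\rho_\lambda$ is nondecreasing on $[0,\infty)$.
- (B3) $\rho_\lambda(t)/t$ is nonincreasing on $(0,\infty)$.
- (B4) $\rho_\lambda$ is differentiable away from zero, and $\rho_\lambda'(t)\to\lambda L_0$ as $t\downarrow0$.
- (B5) $\rho_\lambda(t)+\mu t^2/2$ is convex.

We need only that $\rho_\lambda$ is continuous and that

$$\max(0,\lambda L_0-\mu t)\le\rho_\lambda'(t)\le\lambda L_0,\qquad t>0. \tag{B.1}$$

Continuity and the lower bound follow from (B2), (B4) and (B5). For the upper bound, (B3) gives $\rho_\lambda'(t)\le\rho_\lambda(t)/t\le\lim_{x\downarrow0}\rho_\lambda(x)/x=\lambda L_0$.

## C. Auxiliary Lemmas

Throughout, $n$ is large. Every $o(\cdot)$ term is bounded by a deterministic sequence, uniformly in the coordinate indices. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry.

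Let $\|\xi\|_{\psi_r}=\inf\{A>0:E\exp(|\xi/A|^r)\le2\}$ for $r=1,2$. These are norms, and $\|\xi\zeta\|_{\psi_1}\le\|\xi\|_{\psi_2}\|\zeta\|_{\psi_2}$. The variables in (A1.1) have bounded $\psi_2$-norms. We use two textbook bounds for independent real variables $\xi_1,\dots,\xi_n$ (Vershynin (2018, Chapter 2)).

*Bernstein's inequality.* If $\|\xi_i\|_{\psi_1}\le A$ for all $i$, then

$$P\Big\{\Big|n^{-1}\sum_i(\xi_i-E\xi_i)\Big|>Ax\Big\}\le2e^{-cnx^2},\qquad0\le x\le1. \tag{C.1}$$

*The sub-Gaussian union bound.* If $Ee^{t\xi_i}\le e^{\sigma^2t^2/2}$ for all $i,t$, then for any fixed family of at most $N$ vectors $v_j\in\mathbb R^n$,

$$P\Big\{\max_jn^{1/2}|\langle v_j,\xi\rangle_n|>\sigma(2L)^{1/2}\max_j\|v_j\|_n\Big\}\le2Ne^{-L}=2/n. \tag{C.2}$$

For $j,k\in\mathcal I$, define

$$\Omega_{jk}=Eu_{1j}u_{1k},\qquad\Gamma=\bar\sigma^2\Omega,\qquad\hat\Gamma_{jk}=n^{-1}\sum_i\epsilon_i^2u_{ij}u_{ik}.$$

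Since $u_j$ is a regression residual, (A2.4) gives $c(1+\|w_j\|_2^2)\le\Omega_{jj}\le\Sigma_{jj}\le C$. Hence

$$c\le\Gamma_{jj}\le C,\qquad\|w_j\|_1\le C\rho_n^{1/2}. \tag{C.3}$$

**Lemma 1.** *There are events $\mathcal E_n$, determined by the data, with $P(\mathcal E_n)\to1$, on which the following hold.*

(a) *For all $v,v'$ among the vectors $G_k$, $u_j$ and $\epsilon$,*

$$\|v\|_\infty\le CL^{1/2},\qquad|\langle v,v'\rangle_n-E\langle v,v'\rangle_n|\le C_0\tau,$$

*where $C_0$ depends only on $\sigma$. In particular, $\|v\|_n\le C$ and $|D_k-1|\le C_0\tau\le1/2$.*

(b) $\|R\|_\infty=o\{(nL)^{-1/2}\}$.

(c) $\|\hat\Gamma-\Gamma\|_\infty\le CL\tau$.

**Proof.** (a) There are at most $2N+1$ vectors, and their entries have bounded $\psi_2$-norms. Take a union bound over the entries. Then apply (C.1) with $x=C\tau$ and take a union bound over the pairs.

(b) The triangle and Cauchy–Schwarz inequalities, with (A2.1) and (A2.2), give

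$$\|R_i\|_{\psi_2}\le C\sum_{j\le q_n}\sum_{k>s_n}\omega_{jk}^{1/2}|\eta_{jk}|\le Cq_ns_n^{-\delta}.$$

Thus $\|R\|_\infty\le Cq_ns_n^{-\delta}L^{1/2}$ with probability tending to one. Now use (A3.3).

(c) Condition on any $\epsilon$ with $\|\epsilon\|_\infty^2\le CL$. The summands of $\hat\Gamma_{jk}$ are then independent, with $\psi_1$-norms at most $CL$. By (C.1) and a union bound, every entry of $\hat\Gamma-\|\epsilon\|_n^2\Omega$ is at most $CL\tau$ in absolute value, with probability tending to one. By (a), $|\|\epsilon\|_n^2-\bar\sigma^2|\le C_0\tau$. ∎

**Lemma 2.** *On $\mathcal E_n$, for all $j\in\mathcal I$,*

$$\|F^\top\hat u_j/n\|_\infty\le C\tau,\qquad\|\hat u_j-u_j\|_n=o(L^{-3/2}).$$

*In particular, $\|\hat u_j\|_n\le C$.*

**Proof.** The optimality conditions for (3.1) give

$$|\langle G_k,\hat u_j\rangle_n|\le\lambda_n^*D_k\quad(k\notin\mathcal I),\qquad\langle F\hat w_j,\hat u_j\rangle_n=\lambda_n^*\sum_{k\notin\mathcal I}D_k|\hat w_{jk}|.$$

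This proves the first claim.

Put $\bar u=u_j/D_j$. For $k\notin\mathcal I$ we have $E\langle G_k,u_j\rangle_n=0$, so $|\langle G_k,\bar u\rangle_n|\le2C_0\tau\le\lambda_n^*D_k$ once $K_1\ge4C_0$. Consequently, $\langle F\hat w_j,\hat u_j-\bar u\rangle_n\ge0$. Since $\hat u_j-\bar u=Fw_j/D_j-F\hat w_j$, we obtain

$$\|\hat u_j-\bar u\|_n^2\le\langle Fw_j/D_j,\hat u_j-\bar u\rangle_n\le C\tau\|w_j\|_1\le C(\rho_nL/n)^{1/2}=o(L^{-3}),$$

by (C.3) and (A4.4′). Finally, $\|\bar u-u_j\|_n\le C\tau=o(L^{-4})$ by (A3.1). ∎

The next lemma serves as both the central limit theorem and the Gaussian comparison theorem.

**Lemma 3.** *Let $(\xi_i)_{i\le n}$ and $(\zeta_i)_{i\le n}$ each be a sequence of independent centered vectors in $\mathbb R^M$, $M\le N$, whose coordinates have $\psi_1$-norms at most $A$. Put $S_\xi=n^{-1/2}\sum_i\xi_i$, define $S_\zeta$ likewise, and let $\nu=\max_i\|\mathrm{cov}(\xi_i)-\mathrm{cov}(\zeta_i)\|_\infty$. For $t\in\mathbb R$ and $0<\kappa\le n^{1/2}/(6A)$,*

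$$P(\|S_\xi\|_\infty\le t-L/\kappa)\le P(\|S_\zeta\|_\infty\le t+L/\kappa)+2\kappa^2\nu+\frac{CA^3\kappa^3}{n^{1/2}}+\frac3n.$$

**Proof.** Replace each vector $v$ by $(v,-v)\in\mathbb R^{2M}$, so that its maximum norm becomes its largest coordinate. Define

$$f(x)=\Big(1+\sum_{j=1}^{2M}e^{x_j-\kappa t}\Big)^{-1}\in(0,1).$$

If $\max_jx_j\le\kappa t-L$, then $f(x)\ge1-2/n$. If $\max_jx_j>\kappa t+L$, then $f(x)\le1/n$. It therefore suffices to prove

$$|Ef(\kappa S_\xi)-Ef(\kappa S_\zeta)|\le2\kappa^2\nu+Cna^3,\qquad a=A\kappa n^{-1/2}\le1/6. \tag{C.4}$$

Fix $x$, and let $y$ be $\kappa n^{-1/2}\xi_i$ or $\kappa n^{-1/2}\zeta_i$. Set

$$\pi_j=f(x)e^{x_j-\kappa t},\qquad W=\sum_j\pi_j(e^{y_j}-1).$$

The weights $\pi_j$ are nonrandom and positive, and their sum is less than one. By the definition of $f$, we have $f(x+y)(1+W)=f(x)$. Multiplying by $1-W+W^2$ gives the exact identity

$$f(x+y)=f(x)(1-W+W^2)-f(x+y)W^3. \tag{C.5}$$

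Because $Ee^{|y_j|/a}\le2$ and $3\le1/(2a)$, the $L^3$-norm of $|y_j|^ke^{|y_j|}$ is at most $Ca^k$ for $k=1,2,3$. Taylor's formula for the exponential and Minkowski's inequality now give, with remainders measured in $L^3$,

$$W=O(a),\qquad W=\sum_j\pi_jy_j+O(a^2),\qquad W=\sum_j\pi_j\big(y_j+\tfrac12y_j^2\big)+O(a^3).$$

Use these three expansions for $W^3$, $W^2$ and $W$, respectively, in (C.5). Since $Ey=0$ and $0<f<1$,

$$Ef(x+y)=f(x)\Big\{1-\tfrac12\sum_j\pi_jEy_j^2+\sum_{j,k}\pi_j\pi_kE(y_jy_k)\Big\}+O(a^3),$$

uniformly in $x$. The two choices of $y$ thus give expectations that differ by at most $2\kappa^2\nu/n+Ca^3$.

Take the two sequences independent of each other, and replace $\xi_i$ by $\zeta_i$ for $i=1,\dots,n$ in turn. At each step, condition on the other summands and let $x$ be their scaled sum. Adding the $n$ bounds proves (C.4). ∎

**Lemma 4.** *Let $V\sim N(0,\Gamma)$ and $\Psi(t)=P(\|V\|_\infty\le t)$. Then $\Psi$ is continuous, and for $0<a\le1$,*

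$$\sup_t\{\Psi(t+aL^{-1/2})-\Psi(t)\}\le Ca+2/n.$$

**Proof.** Continuity holds because no $V_j$ has an atom. The case $t<0$ reduces to $t=0$. For $t>CL^{1/2}$, a union bound gives $1-\Psi(t)\le2/n$. So assume $0\le t\le CL^{1/2}$.

Replace $V$ by $(V,-V)$, and let $\sigma_j$ be the standard deviation of $V_j$. By (C.3), $c\le\sigma_j\le C$. Put $U_j=(V_j-t)/\sigma_j$ and $y=aL^{-1/2}/\min_j\sigma_j$. Let $J$ be the first index maximizing $U_j$. The increment to be bounded is at most $P(0<U_J\le y)$.

For fixed $j$, write $U_k=r_kU_j+U_k^\perp$, where $r_k\le1$ is the correlation and the vector $U^\perp$ is independent of $U_j$. Given $U^\perp$, every difference $U_j-U_k$ is nondecreasing in $U_j$. Hence $g_j(z)=P(J=j\mid U_j=z)$ is nondecreasing, and

$$P(J=j,\ 0<U_j\le y)\le g_j(y)P(0<U_j\le y)\le P(J=j)\,\frac{P(0<U_j\le y)}{P(U_j>y)}.$$

The standard normal hazard rate at $z\ge0$ is at most $1+z$. The last ratio is therefore at most $\exp\{y(1+t/\sigma_j+y)\}-1\le Ca$. Summing over $j$ completes the proof. ∎

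## D. Proofs of the Theorems

Write $\Delta=\hat b-b$ and $\ell=L_0\lambda_nn^{-1/18}$. Condition (A3.1) says that $\tau=o(n^{-4/9})$. Hence (A4.2) and (A4.1) give

$$s_n^{1/2}B_n\tau=o(\ell),\qquad\ell s_n^{1/2}m=o(L^{-2}). \tag{D.1}$$

In particular, $s_n\tau\to0$.

**Proof of Theorem 1.** Work on $\mathcal E_n$, and put $x_g=\|G_g\Delta_g\|_n$. By Lemma 1(a), $|x_g^2-\Delta_g^\top\Sigma_{gg}\Delta_g|\le C_0s_n\tau\|\Delta_g\|_2^2$. Therefore

$$c\|\Delta_g\|_2\le x_g\le C\|\Delta_g\|_2. \tag{D.2}$$

By (2.1), $G^\top\hat\epsilon/n=z-\Sigma\Delta$, where

$$z=G^\top(\epsilon+R)/n-(G^\top G/n-\Sigma)\Delta.$$

The constraint and (A2.1) give $\|\Delta\|_1\le CB_n$, so Lemma 1 yields $\|z\|_\infty\le CB_n\tau$. By (D.1), $\max_g\|z_g\|_2=o(\ell)$.

Let $\mathcal S$ consist of the $m$ groups with nonzero $\beta_j$ or $\gamma_l$. Move from $\hat b$ along the feasible segment $\hat b-t\Delta$, $0\le t\le1$. For $g\in\mathcal S$, the argument of the penalty changes by at most $tn^{-1/18}x_g$. For $g\notin\mathcal S$, that argument equals $(1-t)n^{-1/18}x_g$. Local minimality gives $Q_n(\hat b-t\Delta)-Q_n(\hat b)\ge0$ for small $t$. Divide by $t$, let $t\downarrow0$, and use (B.1):

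$$0\le z^\top\Delta-\Delta^\top\Sigma\Delta+\ell\sum_{g\in\mathcal S}x_g-\ell\sum_{g\notin\mathcal S}x_g+\mu n^{-1/9}\sum_gx_g^2.$$

By (D.2) and (A2.4), the first term is at most $(\ell/2)\sum_gx_g$, and the last is at most $\Delta^\top\Sigma\Delta/2$. Hence

$$c\|\Delta\|_2^2+\ell\sum_gx_g\le4\ell\sum_{g\in\mathcal S}x_g\le C\ell m^{1/2}\|\Delta\|_2.$$

This gives $\|\Delta\|_2\le C\ell m^{1/2}$, and then $\|\Delta\|_1\le Cs_n^{1/2}\sum_gx_g\le C\ell s_n^{1/2}m$. ∎

**Proof of Theorem 2.** *Step 1: Removing the estimated quantities.* Define $S$ and $S_e$ by

$$S_j=-n^{-1/2}\sum_iu_{ij}\epsilon_i,\qquad S_{e,j}=-n^{-1/2}\sum_ie_iu_{ij}\epsilon_i,\qquad j\in\mathcal I.$$

On $\mathcal E_n$, the preceding proof and (D.1) give $\|\Delta\|_1=o(L^{-2})$. By (2.1),

$$S_j-\hat T_j=n^{1/2}\langle\hat u_j-u_j,\epsilon\rangle_n+n^{1/2}\langle\hat u_j,R\rangle_n-n^{1/2}\langle\hat u_j,F\Delta_{\mathcal I^c}\rangle_n.$$

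Apply (C.2) to the first term, conditionally on the predictors, and then intersect the resulting event with $\mathcal E_n$. Outside an event of probability at most $P(\mathcal E_n^c)+2/n$, Lemmas 1 and 2 bound the three terms in absolute value by

$$o(L^{-1}),\qquad Cn^{1/2}\|R\|_\infty=o(L^{-1/2}),\qquad Cn^{1/2}\tau\|\Delta\|_1=o(L^{-3/2}).$$

For the bootstrap, fix data in $\mathcal E_n$. Then $\|\hat\epsilon-\epsilon\|_\infty\le\|R\|_\infty+CL^{1/2}\|\Delta\|_1=o(L^{-3/2})$. With $\circ$ denoting the entrywise product,

$$\|\hat u_j\circ\hat\epsilon-u_j\circ\epsilon\|_n\le\|\hat u_j\|_n\|\hat\epsilon-\epsilon\|_\infty+\|\hat u_j-u_j\|_n\|\epsilon\|_\infty=o(L^{-1}).$$

By (C.2) for the multipliers, $\|\hat T_e-S_e\|_\infty=o(L^{-1/2})$ with $P_e$-probability at least $1-2/n$.

There is thus a deterministic sequence $a_n\to0$ such that, with $h=a_nL^{-1/2}$,

$$P(\|\hat T-S\|_\infty>h)\to0,\qquad P_e(\|\hat T_e-S_e\|_\infty>h)\le2/n\ \text{ on }\mathcal E_n. \tag{D.3}$$

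By (A3.1), we may also require $a_n\ge(L^9/n)^{1/12}$.

*Step 2: Comparing the distributions.* Take $\kappa=L/h=L^{3/2}/a_n$. Then

$$\kappa^3n^{-1/2}\le a_n^3\to0,\qquad\kappa^2L\tau\le a_n^4\to0.$$

Apply Lemma 3, in both directions, to each of the following pairs. In both cases $A\le C$ and $S_\zeta\sim N(0,\Gamma)$.

1. Take $\xi_i=-(u_{ij}\epsilon_i)_{j\in\mathcal I}$ and $\zeta_i\sim N\{0,(E\epsilon_i^2)\Omega\}$. Then $S_\xi=S$ and $\nu=0$.
2. For fixed data in $\mathcal E_n$, take $\xi_i\sim N(0,\hat\Gamma)$ and $\zeta_i\sim N(0,\Gamma)$. Then $S_\xi$ has the conditional law of $S_e$, and $\nu\le CL\tau$ by Lemma 1(c).

Let $H(t)=P(\|\hat T\|_\infty\le t)$ and $H_e(t)=P_e(\|\hat T_e\|_\infty\le t)$. These comparisons and (D.3) show that, uniformly in $t$,

$$\Psi(t-3h)-o(1)\le H(t)\le\Psi(t+3h)+o(1),$$

and that the same holds for $H_e$ on $\mathcal E_n$. By Lemma 4, there is a deterministic sequence $\chi_n\to0$ with

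$$\sup_t|H(t)-\Psi(t)|\le\chi_n,\qquad\sup_t|H_e(t)-\Psi(t)|\le\chi_n\ \text{ on }\mathcal E_n. \tag{D.4}$$

This proves the first assertion.

*Step 3: Coverage.* We have $H_e\{c_B(\alpha)-\}\le1-\alpha\le H_e\{c_B(\alpha)\}$, and $\Psi$ is continuous. So on $\mathcal E_n$, (D.4) gives $|\Psi\{c_B(\alpha)\}-(1-\alpha)|\le\chi_n$ for every $\alpha$. Put $U=\Psi(\|\hat T\|_\infty)$. On $\mathcal E_n$,

$$U<1-\alpha-\chi_n\ \Longrightarrow\ \|\hat T\|_\infty\le c_B(\alpha)\ \Longrightarrow\ U\le1-\alpha+\chi_n.$$

By (D.4) and the continuity of $\Psi$, the law of $U$ is within Kolmogorov distance $\chi_n$ of the uniform law on $[0,1]$. Hence

$$\sup_{\alpha\in(0,1)}\big|P\{\|\hat T\|_\infty\le c_B(\alpha)\}-(1-\alpha)\big|\le2\chi_n+P(\mathcal E_n^c)\to0.\qquad∎$$

## References

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *The Annals of Statistics* **41**, 2786–2819. (The simple version is in Appendix I of arXiv:1212.6906.)

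Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* **162**, 47–70.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Dezeure, R., Bühlmann, P. and Zhang, C.-H. (2017). High-dimensional simultaneous inference with the bootstrap. *TEST* **26**, 685–719.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics* **35**, 70–91.

Jirak, M., Peer, D. and Wu, W. B. (2026). Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.

Kong, D., Xue, K., Yao, F. and Zhang, H. H. (2016). Partially functional linear regression in high dimensions. *Biometrika* **103**, 147–159.

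Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* **16**, 559–616.

McFadden, D. (1989). A method of simulated moments for estimation of discrete response models without numerical integration. *Econometrica* **57**, 995–1026.

Ramsay, J. O. and Dalzell, C. J. (1991). Some tools for functional data analysis. *Journal of the Royal Statistical Society, Series B* **53**, 539–572.

van de Geer, S. (2019). On the asymptotic variance of the debiased Lasso. *Electronic Journal of Statistics* **13**, 2970–3008.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xue, K. and Yao, F. (2021). Hypothesis testing in large-scale functional linear regression. *Statistica Sinica* **31**, 1101–1123.

Xue, K. and Yao, F. (2024). Inference on large-scale partially functional linear model with heterogeneous errors. *Statistica Sinica* **34**, 679–697.

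Xue, K. and Zhang, R. (2026). Inference on large-scale generalized functional linear model. *Statistica Sinica* **36**, 1521–1540.

Zhang, X. and Cheng, G. (2017). Simultaneous inference for high-dimensional linear models. *Journal of the American Statistical Association* **112**, 757–768.
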